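# The number of vector updates in truncated GMRESR with variable preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how many vector updates are needed in the outer loop of GMRESR when it is truncated to $t$ search directions. The usual implementation takes $2t+2$ per iteration. Vuik reduced this to $t+3$ for the truncfirst strategy, and suggested that his approach is not feasible for other strategies, such as trunclast. We consider implementations that work in exact arithmetic with whole vectors, use bounded storage and make no additional matrix vector products.

If directions and residuals are never combined with each other, we determine the optimal cost of every strategy that discards one old direction per iteration. For trunclast the usual implementation is optimal in this class. If they may be combined, then $t+O(t^{0.98})$ updates per iteration suffice for all these strategies, with $2t+o(t)$ stored vectors. Even then trunclast needs $t+\Omega(\sqrt t)$ updates in some iterations. The lower bounds concern long runs with generic search directions, for matrices that are not low rank modifications of a multiple of the identity.

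**Keywords:** GMRESR, GCR, Orthomin, truncation, variable preconditioner, lower bounds.

**AMS(MOS) subject classification.** 65F10, 65Y20

## 1 Introduction

FGMRES [9] and GMRESR [12] solve a nonsingular linear system $Ax=b$ with a preconditioner that may change in every iteration. The outer loop of GMRESR is the GCR method [5]. It orthogonalizes the images of the search directions under $A$, and then repeats the same linear combinations on the directions themselves. If $t$ directions are retained, an iteration therefore costs $2t+2$ vector updates.

In ([14]; Section 5.2) Vuik shows that almost all of the repeated work can be avoided for the untruncated method, the restarted method and the truncfirst strategy of [13]. He adds that the approach "seems not feasible for other truncation strategies". His illustration is trunclast, the sliding window of Orthomin, where his device costs as much as the original algorithm.

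Later theory for variable preconditioners has concentrated on convergence, and sharp residual bounds are now available [6]. Recent descriptions of truncated GCR still use both recurrences [10]. We know of no earlier lower bound for its cost, and of no implementation of trunclast with fewer than $2t$ updates and no additional product with $A$.

We show that the answer to Vuik's question depends on whether a direction may be added to a residual. We call an implementation *separated* if it never does this. The original algorithm and Vuik's variant are both separated. Let $d$ be the number of retained directions that are younger than the one being discarded. Table 1.1 summarizes the results.

| strategy | previous count | separated, optimal count | unrestricted, most expensive iteration |
|---|---|---|---|
| truncfirst ($d=1$) | $t+3$ | $t+3$ | between $t+1$ and $t+3$ |
| general | $2t+2$ | $t+2+d$ | between $t+1$ and $t+O(t^{0.98})$ |
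| trunclast ($d=t$) | $2t+2$ | $2t+2$ | between $t+\sqrt{t/8}$ and $t+O(t^{0.98})$ |

Table 1.1: Vector updates per iteration in the model of Definition 1.

The lower bounds assume generic search directions and a rank condition on $A$ (Section 2.2). Optimality is meant up to a total that does not depend on the number of iterations. The bound $t+O(t^{0.98})$ is asymptotic, and is not proposed as a practical method.

Our lower bounds count algebraically independent parameters, a technique that goes back to Motzkin and Belaga ([3]; Chapter 5). The closest precedents for the upper bound are the algorithms of Hopcroft and Kerr [7], Brockett and Dobkin [2] and Coppersmith [4]. These apply a matrix to two or more vectors with fewer multiplications than separate products take, but they assume that the whole matrix is known. In GMRESR the next row of coefficients exists only after the present residual has been formed and preconditioned. We overcome this with the graphs of Alon, Moitra and Sudakov [1].

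Section 2 contains the method and the cost model. In Section 3 we give an optimal separated implementation. The implementation with $t+O(t^{0.98})$ updates is constructed in Section 4, and the unrestricted lower bound for trunclast is proved in Section 5.

## 2 Truncated GMRESR and its implementations

### 2.1 The method and the cost model

In this subsection we state the algorithm and specify what is counted. Let $A\in\mathbb R^{n\times n}$ be nonsingular, $b\ne0$ and $t\ge1$. We start from $x_0=0$ and leave the vectors unnormalized.

<u>Truncated GMRESR algorithm</u>

1. Start: $x_0=0$, $r_0=b$, $I_1=\emptyset$.
2. Iterate: for $k=1,2,\dots$ do
   - $z_k=M_k(r_{k-1})$, $\;w_k=Az_k$;
   - $\alpha_{k,i}=c_i^Tw_k/c_i^Tc_i$ for $i\in I_k$;
   - $c_k=w_k-\sum_{i\in I_k}\alpha_{k,i}c_i$, $\;u_k=z_k-\sum_{i\in I_k}\alpha_{k,i}u_i$;
   - $\delta_k=c_k^Tr_{k-1}/c_k^Tc_k$;
   - $r_k=r_{k-1}-\delta_kc_k$, $\;x_k=x_{k-1}+\delta_ku_k$;
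   - $I_{k+1}=I_k\cup\{k\}$; if $k>t$, select $j_k\in I_k$ and discard it from $I_{k+1}$.

The operators $M_k$ are arbitrary, and we assume that $c_k\neq0$. By induction, $r_{k-1}$ and the vectors $c_i$, $i\in I_k$, are mutually orthogonal.

A *truncation strategy* is a rule for selecting $j_k$. It may depend on the scalars computed so far. For $k>t$ we put
$$d_k=\#\{i\in I_{k+1}: i>j_k\}.$$
Truncfirst takes $j_k=k-1$, so $d_k=1$. Trunclast takes $j_k=k-t$, so $d_k=t$.

<u>Definition 1</u>

An *implementation* receives $b$ at the start, and $z_k$ and $w_k$ in iteration $k$. It obtains other vectors only by copying, scaling and *vector updates* $y=a'y'+a''y''$. It must produce $r_k$ in iteration $k$, and the approximate solution at the end of the run. Only updates are counted, and their real coefficients may be obtained in any way. The implementation has *storage* $S$ if it never holds more than $S$ vectors.

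Call the $z_k$ *z-vectors*, and call $b$ and the $w_k$ *w-vectors*. An implementation is *separated* if the two operands of each update are of the same kind. Results, copies and multiples inherit that kind.

Two operations are thus excluded. The first is a further product with $A$, which would give $c_k=Au_k$ directly. GMRESR is intended for problems in which such products are expensive [13]. The second is cutting vectors into pieces, as fast matrix multiplication would do.

### 2.2 Generic search directions

In this subsection we describe the runs for which the lower bounds are proved. Let $\mathbb F_k\subset\mathbb R$ be the field generated by the entries of $A,b,z_1,\dots,z_k$ and by all coefficients of updates and scalings used up to the end of iteration $k$.

<u>Definition 2</u>

A run of $N+1$ iterations, $N>t$, is *generic* if
$$\operatorname{rank}(A-\lambda I)\ge 2N+3\quad\text{for all }\lambda\in\mathbb R, \tag{2.1}$$
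and if for each $k$ the entries of $z_k$ are algebraically independent over $\mathbb F_{k-1}$.

The field $\mathbb F_{k-1}$ is countable. So the second condition holds with probability one if the output of any preconditioner is perturbed by independent noise with a density, however small the noise is. In particular, the preconditioner may be arbitrarily accurate.

<u>Lemma 1</u>

In a generic run:

(i) the vectors $b,z_1,w_1,\dots,z_{N+1},w_{N+1}$ are linearly independent;

(ii) for each $k$, the numbers $\delta_k$ and $\alpha_{k,i}$, $i\in I_k$, are algebraically independent over $\mathbb F_{k-1}$.

<u>Proof</u>

(i) Let $V=\operatorname{span}\{b,z_1,w_1,\dots,z_{k-1},w_{k-1}\}$. Then $\dim V\le 2N+1\le n-2$. Dependence of $z$ and $Az$ modulo $V$ is expressed by polynomial equations in $z$ over $\mathbb F_{k-1}$. If these hold at $z_k$, they hold identically. For every $z\notin V$ there is then a number $\lambda(z)$ with $Az-\lambda(z)z\in V$.

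If $z$ and $z'$ are independent modulo $V$, comparison with $z+z'$ gives $\lambda(z)=\lambda(z')$. Since $V$ has codimension at least two, $\lambda$ is constant. Hence the range of $A-\lambda I$ lies in $V$, which contradicts (2.1).

(ii) By (i) we have $c_k\ne0$ and $r_{k-1}\neq0$. The numbers in question are rational functions of $z_k$ over $\mathbb F_{k-1}$, so a polynomial relation between them would hold identically. But at
$$z=A^{-1}\Big(r_{k-1}/\delta+\sum_{i\in I_k}\alpha_ic_i\Big)$$
these functions take the arbitrary values $\delta\ne0$ and $\alpha_i$. □

In the lower bound proofs every vector is identified with its coordinates in the basis of Lemma 1(i). The vectors of the first $k$ iterations have coordinates in $\mathbb F_k$. We write $\pi$ for the projection that keeps the coordinates of $z_1,z_2,\dots$ and sets the others to zero.

A subspace is *defined over* a field $K\subset\mathbb R$ if it has a basis with coordinates in $K$. Sums and coordinate projections preserve this property. We use two elementary facts about a subspace $Y$ defined over $K$.

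**(P1)** If the vectors $y_i$ have coordinates in $K$, the numbers $\lambda_i$ are linearly independent over $K$, and $\sum\lambda_iy_i\in Y$, then every $y_i$ lies in $Y$. To see this, apply the linear forms over $K$ that vanish on $Y$.

**(P2)** If $X\subset Y$, $\dim X=p$ and $\dim Y\le p'$, then $X$ is defined over a field obtained by adjoining at most $p(p'-p)$ numbers to $K$. To see this, write a basis of $X$ in reduced echelon form with respect to a basis of $Y$ over $K$.

## 3 Separated implementations

### 3.1 An implementation for an arbitrary strategy

In this subsection we extend Vuik's idea of postponing the computation of $u_k$. For the current index set $I$ we hold vectors $v_i$ and $\tilde x$, and scalars $\beta_{i,l}$ and $\xi_l$, such that
$$v_i=u_i+\sum_{l\in I,\ l<i}\beta_{i,l}u_l\quad(i\in I),\qquad x_k=\tilde x+\sum_{l\in I}\xi_lu_l. \tag{3.1}$$
The vectors $c_k$ and $r_k$ are computed as usual. Initially $\tilde x=0$, and the recurrences for $u_k$ and $x_k$ are replaced by the following steps.

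<u>Elimination algorithm (iteration $k$)</u>

1. Insert: $v_k=z_k$, $\;\xi_k=\delta_k$, and $\beta_{k,l}=\alpha_{k,l}$ for $l\in I_k$.
2. Eliminate: if $k>t$, put $j=j_k$ and let $l$ range over the elements of $I_k$ smaller than $j$.
   - For $i\in I_{k+1}$ with $i>j$: $\;v_i=v_i-\beta_{i,j}v_j$, $\;\beta_{i,l}=\beta_{i,l}-\beta_{i,j}\beta_{j,l}$.
   - $\tilde x=\tilde x+\xi_jv_j$, $\;\xi_l=\xi_l-\xi_j\beta_{j,l}$.

The $d_k+1$ numbers $\beta_{i,j}$ and $\xi_j$ used in step 2 are called the *multipliers* of iteration $k$.

<u>Lemma 2</u>

This is a separated implementation with storage $2t+O(1)$. Iteration $k>t$ takes $t+2+d_k$ updates, and the final approximation takes at most $t$ more.

<u>Proof</u>

Step 1 establishes (3.1) for $I=I_k\cup\{k\}$. Step 2 substitutes $u_j=v_j-\sum_{l<j}\beta_{j,l}u_l$, which gives (3.1) for $I=I_{k+1}$. This takes $d_k+1$ updates, while $c_k$ and $r_k$ take $t+1$. At the end, a unit triangular system expresses $\sum\xi_lu_l$ as a combination of the retained vectors $v_i$. □

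For truncfirst we recover Vuik's count. The strategy that keeps the first $t-d$ and the latest $d$ directions costs $t+2+d$ updates. Adaptive strategies are covered as well.

### 3.2 Optimality

In this subsection we show that the count of Lemma 2 cannot be lowered. The first two lemmas hold for all implementations, and are used again in Section 5.

For $t<k\le N$, denote the number of updates in iteration $k$ by $t+1+e_k$. Let $E_k$ be the span of $\pi y$ over all operands and results $y$ of these updates. The *inputs* of iteration $k$ are $z_k$, $w_k$ and the vectors held at its start.

<u>Lemma 3</u>

In a generic run, $r_k$ depends on at least $t+1$ updates of iteration $k$. So $e_k\ge0$. Moreover $\dim E_k\le 2e_k$.

<u>Proof</u>

Suppose that $r_k$ depends on $W$ updates of iteration $k$. These updates and the inputs they use form a connected graph with $2W$ edges, so they use at most $W+1$ inputs. The span $Y$ of these inputs is defined over $\mathbb F_{k-1}$, and it contains
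$$r_k=r_{k-1}-\delta_kw_k+\sum_{i\in I_k}\delta_k\alpha_{k,i}c_i .$$
By Lemma 1(ii) and (P1), $Y$ contains $r_{k-1}$, $w_k$ and all $c_i$, $i\in I_k$. These are $t+2$ independent vectors in the kernel of $\pi$. Hence
$$0\le\dim\pi Y\le W-t-1.$$
Each of the other $t+1+e_k-W$ updates uses at most two further inputs. Thus
$$\dim E_k\le (W-t-1)+2(t+1+e_k-W)\le 2e_k. \qquad □$$

The next lemma says that the stored vectors determine the multipliers of the whole run, apart from a bounded number of parameters.

<u>Lemma 4</u>

Consider a generic run with storage $S$. Let $Y$ be the span of $\pi y$ over the vectors $y$ held after iteration $N$. If $Y$ is defined over a field $K$ generated over $\mathbb Q$ by $P$ numbers, then
$$P\ge\sum_{k=t+1}^N(d_k+1)-(t+1)S .$$

<u>Proof</u>

The implementation can form $x_{N+1}$, so $x_{N+1}\in Y+\operatorname{span}\{z_{N+1}\}$. Deleting the coordinate of $z_{N+1}$ gives
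$$x_N-\sum_{i\in I_{N+1}}\delta_{N+1}\alpha_{N+1,i}u_i\in Y.$$
Put $\mathcal U_k=\operatorname{span}\{u_i:i\in I_{k+1}\}$. Since $Y$ is also defined over $\mathbb F_N$, Lemma 1(ii) and (P1) show that $x_N\in Y$ and $\mathcal U_N\subset Y$. By adjoining at most $tS+S$ numbers to $K$, we obtain a field $K'$ over which $\mathcal U_N$ is defined and which contains the coordinates of $x_N$.

Now apply the elimination algorithm to the same run. It suffices to prove that its multipliers in iterations $t+1,\dots,N$ lie in $K'$ and are algebraically independent over $\mathbb Q$.

*The multipliers lie in $K'$.* For $k>t$, deleting the coordinate of $z_k$ fixes the $u_i$ with $i<k$, and maps $u_k$ to $-\sum_{i\in I_k}\alpha_{k,i}u_i$. Since $\alpha_{k,j_k}\ne0$, it maps $\mathcal U_k$ onto $\mathcal U_{k-1}$. So all of $\mathcal U_t,\dots,\mathcal U_N$ are defined over $K'$.

Suppose that the vectors $v_i$ have coordinates in $K'$ before step 2 of iteration $k$. This is true for $k=t+1$. With $j=j_k$, (3.1) gives $v_j\notin\mathcal U_k$ and $v_i-\beta_{i,j}v_j\in\mathcal U_k$. Choose a linear form $\phi$ over $K'$ that vanishes on $\mathcal U_k$ but not on $v_j$. Then
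$$\beta_{i,j}=\phi(v_i)/\phi(v_j)\in K'.$$
The new vectors $v_i$ therefore have coordinates in $K'$, and the induction continues.

Take each of $v_1,\dots,v_N$ at the moment it is discarded, or after iteration $N$ if it is still retained. Each $v_i$ equals $z_i$ plus a combination of earlier $z_l$. So these vectors form a basis of $\operatorname{span}\{z_1,\dots,z_N\}$ over $K'$. By (3.1), the multipliers $\xi_{j_k}$ are coordinates of $x_N$ in this basis. They too lie in $K'$.

*The multipliers are independent.* By Lemma 1(ii), all the $\alpha_{i,l}$ and $\delta_l$ together are algebraically independent over $\mathbb Q$. List the $\alpha_{i,l}$ by increasing $i-l$, followed by the $\delta_l$ by decreasing $l$. Step 2 shows that at all times $\beta_{i,l}-\alpha_{i,l}$ is an integer polynomial in the variables that precede $\alpha_{i,l}$. Likewise $\xi_l-\delta_l$ is an integer polynomial in the variables that precede $\delta_l$. Different multipliers belong to different variables. They are thus part of an invertible triangular change of variables, and so are algebraically independent. □

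<u>Theorem 1</u>

For any truncation strategy, a separated implementation with storage $S$ performs at least
$$\sum_{k=t+1}^N(t+2+d_k)-(t+1)S$$
updates in the first $N$ iterations of a generic run.

<u>Proof</u>

By Lemma 3 there are at least $(t+1)(N-t)$ updates of w-vectors. Let $P$ be the number of updates of z-vectors. If the span of each operand of an update is defined over some field, then by (P2) one further number makes the span of the result defined. So the spans of the individual z-vectors are all defined over a field generated by $P$ numbers. Since $\pi$ annihilates the w-vectors, Lemma 4 applies to this field. Adding the two counts proves the theorem. □

<u>Remarks</u>

- The bound differs from the cost in Lemma 2 by a term that depends only on $t$ and $S$. In this sense Vuik's implementation of truncfirst and the original implementation of trunclast are both optimal among separated implementations.
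- For trunclast the bound is $(t+1)\big(2(N-t)-S\big)$. So a fixed fraction of the work in a long run can only be saved with storage proportional to $N$. In particular, collecting the postponed work in batches of bounded length does not lower the asymptotic count.

## 4 An implementation that mixes directions and residuals

### 4.1 Two products for almost the price of one

The expensive part of an iteration is the computation of $Ca$ and $Ua$, where $C$ and $U$ contain the retained vectors $c_i$ and $u_i$, and $a$ contains the $\alpha_{k,i}$. The first product is needed at once, but the second may wait. In this subsection we compute $Ca$ in such a way that its partial sums also do most of the work for $Ua$.

<u>Example 1</u>

Let $C_1,C_2,U_1,U_2$ be matrices of equal size, and put $D=C_1+C_2-U_1-U_2$. For two coefficient vectors $a$ and $a'$, consider
$$p=(C_2+C_1-U_1)a,\qquad p'=(C_1+C_2-U_2)a'.$$
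Then $p$ equals $C_2a$ up to columns of $C_1$ and $U_1$, and $p'$ equals $C_1a'$ up to columns of $C_2$ and $U_2$. One more product gives
$$p+p'-D(a+a')=U_2a+U_1a'.$$
This equals $U_2a$ up to columns of $U_1$, and also $U_1a'$ up to columns of $U_2$. So three products replace four, apart from corrections.

There is a gain if many products share their corrections. The following arrays organize this.

<u>Definition 3</u>

A *$(q,g,\eta)$-array* is a $q\times q$ array in which at most $\eta q$ cells of each row are marked as *stars*. The other cells are partitioned into *classes* of size $g$. Whenever $(i,j)$ and $(i',j')$ are different cells of one class, $(i,j')$ and $(i',j)$ must be stars.

In particular, a class meets each row at most once. Such arrays are known as placement delivery arrays [15], or as bipartite graphs decomposed into induced matchings [1]. The idea that one sum per class can serve all rows of that class is taken from their use in coded caching [11], [15]. The identity of Example 1 is of the aggregation type surveyed in [8].

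<u>Lemma 5</u>

Suppose that a $(q,g,\eta)$-array exists. Let $h$ and $B$ be positive integers, $m=qh$ and $L=qB$, and let $C,U\in\mathbb R^{n\times m}$ be stored. In each step of a *cycle* of $L$ steps a vector $a\in\mathbb R^m$ is presented. Then each $Ca$ can be produced in its own step, and all $L$ vectors $Ua$ in the last step, with a total of at most
$$Lm\Big(1+2\eta+\frac1g+\frac{4g}B\Big)+Lq(g+1) \tag{4.1}$$
updates. Furthermore:

- the number of updates in a step depends only on its position in the cycle;
- the extra storage is $L$ vectors for the results and $h+O(1)$ work vectors within a step;
- $C$ and $U$ are restored at the end of the cycle, and $U$ is never changed;
- before each step, $C^Tw$ can be found for any $w$ with at most $(1+\eta)m$ inner products.

<u>Proof</u>

Write $C=[C_1,\dots,C_q]$ and $U=[U_1,\dots,U_q]$, with $h$ columns in each part. Number the steps lexicographically by $(i,\tau)$, where $1\le i\le q$ and $1\le\tau\le B$. Split the vector of step $(i,\tau)$ into parts $a_{ij}^\tau\in\mathbb R^h$. Let $J_i$ be the set of columns in which row $i$ has a star. For a class $T$ and a cell $(i,j)\in T$, put
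$$D_T=\sum_{(i',j')\in T}(C_{j'}-U_{j'}),$$
$$G_{ij}=U_j+D_T=C_j+\sum_{(i',j')\in T\setminus\{(i,j)\}}(C_{j'}-U_{j'}). \tag{4.2}$$
Every $j'$ in the last sum belongs to $J_i$. For each step we use an accumulator $y_i^\tau$, initially zero.

*(a) Changing rows.* At the start of step $(i,1)$, overwrite $C_j$ by $G_{ij}$ for all $j\notin J_i$. Undo this at the end of step $(i,B)$. Both operations can be done in place, because the parts with index in $J_i$ are unchanged. For all rows together they take at most $4(g-1)mq$ updates.

*(b) Computing $Ca$.* In step $(i,\tau)$ compute $p_{ij}^\tau=G_{ij}a_{ij}^\tau$ for $j\notin J_i$, and sum these vectors. By (4.2), the sum differs from $Ca$ by a known combination of the columns of $C_j$ and $U_j$, $j\in J_i$. So $Ca$ is obtained with at most
$$(q-|J_i|)h+2|J_i|h\le(1+\eta)m$$
updates. When $p_{ij}^\tau$ is formed, also add it to $y_{i'}^\tau$ for the $g$ rows $i'$ that meet the class of $(i,j)$. This takes at most $qg$ updates per step.

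*(c) One product per class.* At the end of the last step, treat the classes one after another. Form $D_T$. Then, for each $\tau$, compute
$$p_T^\tau=D_T\sum_{(i,j)\in T}a_{ij}^\tau$$
and subtract it from $y_i^\tau$ for the $g$ rows $i$ that meet $T$. There are at most $q^2/g$ classes, so the cost is at most
$$\frac{q^2}g\big(2gh+B(h+g)\big)=2mq+\frac{Lm}g+Lq .$$

*(d) Computing $Ua$.* Since $G_{ij}=U_j+D_T$, we have
$$\sum_{(i,j)\in T}p_{ij}^\tau-p_T^\tau=\sum_{(i,j)\in T}U_ja_{ij}^\tau .$$
The accumulator $y_i^\tau$ is now the sum of these expressions over the classes that meet row $i$. The cells in row $i$ contribute $\sum_{j\notin J_i}U_ja_{ij}^\tau$. All other cells of these classes lie in the columns $J_i$. Hence $y_i^\tau$ differs from $Ua$ by a known combination of at most $\eta m$ columns of $U$. Correcting all accumulators takes at most $L\eta m$ updates.

Since $q=L/B$, these costs add up to at most (4.1). We perform the updates even if a coefficient vanishes, so their number does not depend on the data. Finally, (4.2) gives $C^Tw$ from the inner products of $w$ with the $m$ columns stored in place of $C$ and with the columns of $U_j$, $j\in J_i$. □

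With stars on the diagonal and classes $\{(i,j),(j,i)\}$ we get a $(q,2,1/q)$-array. For large $q$, $B$ and $h$ this already reduces the cost per step from $2m$ to about $3m/2$. To come close to $m$ we need large classes and few stars. The next lemma is the construction of ([1]; Section 2.2), with parameters chosen for our purpose.

<u>Lemma 6</u>

For each integer $s\ge1$ there is a $(q,g,1/g)$-array with $q=2^{64s}$ and $g=2^{3s}$.

<u>Proof</u>

The binomial expansion of $(\frac14+\frac34)^{16s}$ gives
$$\sum_{l\le4s}\binom{16s}{l}\le\big(4^{16}/3^{12}\big)^s<2^{13s}.$$
So, for a binary linear code of length $16s$ and dimension less than $3s$, some word has distance more than $4s$ from the code. By repeatedly adjoining such a word we obtain a linear code $\Gamma$ with $g$ words, whose nonzero words have weight at least $4s$.

Label the rows and columns by the words of length $16s$ over an alphabet of 16 letters. Let $(i,j)$ be a star if $i$ and $j$ agree in at least $4s$ positions. A row has at most $\binom{16s}{4s}16^{12s}\le q/g$ stars.

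A word $\gamma\in\Gamma$ acts on $(i,j)$ by exchanging the letters of $i$ and $j$ on the support of $\gamma$. This group action preserves the positions of agreement. Suppose that $(i,j)$ is not a star, and let $(i',j')$ be its image under $\gamma\ne0$. On the support of $\gamma$, the word $j'$ agrees with $i$, and $i'$ agrees with $j$. So $(i,j')$ and $(i',j)$ are stars, and in particular $(i',j')\ne(i,j)$. The orbits of the cells that are not stars can therefore be taken as the classes. □

### 4.2 Application to truncated GMRESR

In Lemma 5 the matrices are fixed and the last step is expensive. In this subsection we remove both restrictions by running many cycles out of phase.

<u>Theorem 2</u>

For every truncation strategy there is an implementation with storage $2t+O(t^{0.98})$ in which each iteration takes at most $t+O(t^{0.98})$ vector updates and $t+O(t^{0.98})$ inner products. The final approximation takes $O(t^{3/2})$ further updates. The constants are absolute, and the run need not be generic.

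<u>Proof</u>

For $t<2^{143}$ we use the original algorithm. Otherwise let $s$ be the largest integer with $2^{143s}\le t$, and take the array of Lemma 6. Put
$$B=g^2,\qquad L=qB=2^{70s},\qquad h=\lceil t/(Lq)\rceil,\qquad m=qh .$$
Then
$$L^2\le t/g\le 8\,t^{140/143}=O(t^{0.98}),\qquad t\le Lm\le t+L^2 .$$
By (4.1), one cycle takes at most $Lm(1+7/g)+L^2=t+O(t/g)$ updates.

We keep $L$ *blocks*, each with $m$ slots for pairs $(c_i,u_i)$. Empty slots contain zero vectors. Each block runs through cycles of Lemma 5, at one step per iteration. The cycles of block $\nu$ end in the iterations $k\equiv\nu \pmod L$. Initially all blocks are empty, and their first cycles are regarded as having begun with zero data. A retained index that is not in a block is called *loose*, and its vectors are stored separately. Iteration $k$ consists of three parts.

1. Compute the $\alpha_{k,i}$. Present to each block its coefficients, with zeros for empty slots and discarded indices. Form $c_k$ by subtracting from $w_k$ the $L$ vectors $Ca$ and the terms $\alpha_{k,i}c_i$ of the loose indices. Compute $\delta_k$ and $r_k$, and save $z_k$.

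2. Let $l=k-L+1$, and skip this part if $l<1$. Every block has now completed the cycle that contains iteration $l$. Form $u_l$ by subtracting from $z_l$ the $L$ vectors $Ua$ of iteration $l$, and the terms $\alpha_{l,i}u_i$ of the indices that were loose in that iteration. Then form $x_l=x_{l-1}+\delta_lu_l$.

3. Determine $I_{k+1}$. The block whose cycle has just ended empties the slots of its discarded indices. It then fills as many empty slots as possible with loose indices $i\le k-L+1$.

The vectors $u_i$ needed in parts 2 and 3 have already been formed. We keep each $u_i$ until $L$ iterations after its index has been discarded, so they are also still available. Hence the residuals and approximations are exactly those of truncated GMRESR.

We claim that there are at most $2L$ loose indices after any iteration $k$. This is clear for $k<L$. Otherwise consider the refills in iterations $k-L+1,\dots,k$, one for each block.

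- If one of them left a slot empty, then all loose indices exceed $k-2L+2$.
- If none did, the blocks hold $Lm\ge t$ different indices. Each was retained at the last refill of its block, and at most $L$ have been discarded since. So at most $L$ retained indices are loose.

In each iteration the blocks occupy every position of the cycle exactly once. Together they therefore perform as many updates as one whole cycle. The remaining work in parts 1 and 2 is $O(L)$ updates, which gives $t+O(t/g)$ in total. The number of inner products is at most $Lm(1+1/g)+O(L)$.

The slots occupy $2Lm$ vectors. The accumulators of a cycle are used before the next cycle of that block ends, so at most $2L^2$ accumulators are held. The $h+O(1)$ work vectors are shared by the blocks, and there are $O(L)$ other vectors. Thus the storage is $2t+O(t/g)$.

After the last iteration we let the blocks make $L-1$ more steps with zero coefficients, and carry out the outstanding parts 2. This takes $O(Lt)=O(t^{3/2})$ updates. □

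By Lemma 3 the leading term $t$ is optimal for every strategy. The scalar work per iteration, apart from the inner products and the selection of $j_k$, is polynomial in $t$ and independent of $n$.

## 5 A lower bound for all implementations of trunclast

Truncfirst takes $t+O(1)$ updates per iteration. In this section we show that trunclast cannot attain this count, even if directions and residuals are mixed. The reason is that an iteration with few spare updates has a small space $E_k$, and so passes on few parameters to later iterations.

<u>Theorem 3</u>

Consider a generic run of any implementation of trunclast with storage $S$, and let $N\ge t+8S$. Then iterations $t+1,\dots,N$ take on average at least
$$t+1+\tfrac1{16}\ln(t+1)$$
updates, and one of them takes at least
$$t+1+\sqrt{(t+1)/8}$$
updates.

<u>Proof</u>

Put $N'=N-t$ and $\Sigma=\sum_{k=t+1}^Ne_k$. Fix an integer $\theta$ with $1\le\theta\le t+1$. Call iteration $k$, $t<k\le N$, *light* if $e_k\le\theta$, and *heavy* otherwise. Let $H_\theta$ be the number of heavy iterations.

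We construct a field for Lemma 4. First adjoin to $\mathbb Q$ the coordinates of $\pi y$ for the vectors $y$ held after iteration $t$. These are at most $tS$ numbers. Then go through $k=t+1,\dots,N$, and enlarge the field so that:

- if $k$ is light, $E_k$ is defined over it;
- if $k$ is heavy, $\operatorname{span}\{\pi y\}$ is defined over it for every result $y$ of iteration $k$.

Suppose that the iterations before $k$ have been treated, and let $y$ be an input of iteration $k$. It is a multiple of a basis vector, of a vector held after iteration $t$, or of a result of a treated iteration. So $\operatorname{span}\{\pi y\}$ is already defined, unless $y$ comes from a light iteration $l$. In that case $\pi y\in E_l$, and $\dim E_l\le2\theta$ by Lemma 3. By (P2), at most $2\theta-1$ numbers therefore make $\operatorname{span}\{\pi y\}$ defined.

If $k$ is light, $E_k$ is spanned by the projections of at most $2e_k$ inputs, so $4\theta e_k$ numbers suffice. If $k$ is heavy, we treat its $t+1+e_k$ updates in order. Each needs at most $2\theta-1$ numbers per operand and one for the result, so $4\theta(t+1+e_k)$ numbers suffice. Finally, at most $2\theta S$ numbers suffice for the vectors held after iteration $N$.

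Lemma 4, with $d_k=t$, now gives
$$(t+1)(N'-S)\le tS+2\theta S+4\theta\Sigma+4\theta(t+1)H_\theta .$$
The terms containing $S$ add up to at most $4(t+1)S\le(t+1)N'/2$. Hence
$$\frac{N'}{8\theta}\le\frac{\Sigma}{t+1}+H_\theta . \tag{5.1}$$

Sum (5.1) over $\theta=1,\dots,t+1$. Since $\sum_\theta H_\theta\le\Sigma$, we get $\frac18N'\ln(t+1)\le2\Sigma$. This is the first assertion.

It follows that $e=\max_ke_k\ge1$. If $e>t+1$, the second assertion is clear. Otherwise take $\theta=e$ in (5.1). Then $H_\theta=0$ and $\Sigma\le N'e$, so $e^2\ge(t+1)/8$. □

## 6 Conclusions

We have studied the cost of truncated GMRESR in vector updates, with bounded storage and no additional products with $A$. For separated implementations and long generic runs, the optimal cost per iteration is $t+2+d_k$, and a simple elimination attains it. Within this class Vuik's doubt about trunclast is justified, whereas every strategy that discards a direction other than the oldest permits a saving.

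Without the separation, the number of updates can be asymptotically halved for every strategy, with the same leading terms for storage and inner products. For trunclast, the least possible excess over $t$ in the most expensive iteration lies between $\Omega(t^{1/2})$ and $O(t^{0.98})$. Its exact order remains open.

All results are for exact arithmetic. The lower bounds do not exclude savings that exploit a special preconditioner, such as a fixed linear one. The construction of Theorem 2 gains only for values of $t$ far beyond those used in practice, while the elimination algorithm of Section 3.1 applies to every $t$.

## References

[1] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, J. Eur. Math. Soc., **15** (2013), pp. 1575-1596; arXiv:1111.0253.

[2] R.W. Brockett and D. Dobkin, The number of multiplications required for matrix multiplication, SIAM J. Comput., **5** (1976), pp. 624-628.

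[3] P. Bürgisser, M. Clausen and M.A. Shokrollahi, Algebraic Complexity Theory, Springer, Berlin, (1997).

[4] D. Coppersmith, Rapid multiplication of rectangular matrices, SIAM J. Comput., **11** (1982), pp. 467-471.

[5] S.C. Eisenstat, H.C. Elman and M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal., **20** (1983), pp. 345-357.

[6] S. Güttel and L. Nyman, Flexible GMRES converges in two phases, arXiv:2604.27971, (2026).

[7] J.E. Hopcroft and L.R. Kerr, On minimizing the number of multiplications necessary for matrix multiplication, SIAM J. Appl. Math., **20** (1971), pp. 30-36.

[8] V.Y. Pan, Matrix multiplication, trilinear decompositions, APA algorithms, and summation, arXiv:1412.1145, (2014).

[9] Y. Saad, A flexible inner-outer preconditioned GMRES algorithm, SIAM J. Sci. Comput., **14** (1993), pp. 461-469.

[10] Y. Saad, Acceleration methods for fixed point iterations, arXiv:2507.11746, (2025).

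[11] K. Shanmugam, A.M. Tulino and A.G. Dimakis, Coded caching with linear subpacketization is possible using Ruzsa-Szemerédi graphs, Proc. IEEE Int. Symp. Inform. Theory, (2017).

[12] H.A. van der Vorst and C. Vuik, GMRESR: a family of nested GMRES methods, Numer. Linear Algebra Appl., **1** (1994), pp. 369-386.

[13] C. Vuik, Further experiences with GMRESR, Supercomputer, **55** (1993), pp. 13-27.

[14] C. Vuik, New insights in GMRES-like methods with variable preconditioners, Report 93-10, Faculty of Technical Mathematics and Informatics, Delft University of Technology, (1993).

[15] Q. Yan, M. Cheng, X. Tang and Q. Chen, On the placement delivery array design for centralized coded caching scheme, IEEE Trans. Inform. Theory, **63** (2017), pp. 5821-5833.
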